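\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathcal K}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Cayley--Hamilton and dynamical sampling]
{The Cayley--Hamilton theorem and spectral recovery in dynamical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be an unknown convolution operator on $\ell^2(\ZZ_d)$, and suppose that
the states $x,Bx,\dots,B^{2m-1}x$ are observed at every $m$-th location.
Aldroubi and Krishtal proved that these samples determine the spectrum of $B$
for almost every $x$. We give a short constructive proof. A left eigenvector
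produces a geometric progression in the samples, and the Cayley--Hamilton
theorem shows that only an eigenvalue can be the ratio of such a progression.
The proof does not diagonalize $B$, and it uses no Vandermonde matrices, minimal
polynomials, or rank computations. The same lemma gives the two recovery
theorems of Aldroubi and Krishtal for general operators, with no assumption of
diagonalizability.
\end{abstract}
\maketitle

\section{Introduction}

A sensor that watches an evolving field for long enough collects information
about places where there are no sensors, and also about the law of the
evolution. Dynamical sampling asks how long is long enough. Aldroubi, Davis, and
Krishtal \cite{ADK} treated the recovery of the initial state under a known
convolution. Aldroubi and Krishtal \cite{AK} then showed that the spectrum of an
unknown operator can be found from the same kind of data. Their main result
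\cite[Theorem 4.1]{AK} says that, for a convolution subsampled by a factor $m$,
the first $2m$ time levels almost surely suffice. The purpose of this note is to
simplify its proof.

The argument in \cite{AK} develops a theory of altered minimal polynomials and
annihilators, and applies it after Poisson summation. More direct derivations,
written for low-pass filters, are due to Tang \cite{T}, who works on
$\ell^2(\ZZ)$, and to Aldroubi, Huang, Krishtal, Ledeczi, Lederman, and Volgyesi
\cite[Section 2.3]{AHK}; see also \cite{CHWY}. Cheng and Tang \cite{CT} treat
general matrices through the Jordan form, and Krishtal and Pfander \cite{KP}
extend the annihilator approach to Banach modules. The shortest complete proof
that we can assemble from the literature is a reduction to Prony's method
\cite{P}, in a form such as \cite[Lemma 3.1]{BH}. It has four steps.
\begin{enumerate}
\item Diagonalize $B$ and use Poisson summation to write each Fourier
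coefficient of the samples as an exponential sum in time.
\item Merge equal nodes, and check that the merged weights are almost surely
nonzero.
\item Factor a Hankel matrix through Vandermonde matrices, and use their rank to
find the number of nodes.
\item Use the Vandermonde rank again to show that the Hankel system of that
order is solved only by the polynomial with those nodes as roots.
\end{enumerate}

Our proof never represents the data as an exponential sum. In place of (1) we
use a dimension count and the fact that a circulant matrix is determined by one
row. In place of (2)--(4) we use the two identities
\[
wB^\ell x=\lambda^\ell\,wx\quad\text{when } wB=\lambda w,
\qquad\text{and}\qquad w\chi(B)x=0,
\]
where $\chi$ is the characteristic polynomial of $B$ on an invariant space of
rows containing $w$. Repeated eigenvalues and Jordan blocks need no separate
treatment, and the number of eigenvalues never has to be determined.

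Several ingredients are borrowed. The recovery test in Definition
\ref{def:test} is the noiseless MUSIC criterion of Schmidt \cite{S}, in the
Hankel form studied by Liao and Fannjiang \cite{LF}, where it is justified by a
Vandermonde decomposition. That eigenvectors in an invariant space of
observables evolve geometrically is the basic observation of Koopman analysis;
see \cite{AM} for its use with Hankel matrices. An eigenvector argument on the
side of the states appears in \cite[Proposition 2.4]{KP}. The combinations of
sensors in Section \ref{sec:conv} are the Fourier coefficients of the samples,
as in \cite{AK}. What we contribute is the justification of the test by the two
identities above, and the deduction from it of all three recovery theorems of
\cite{AK}.

We now fix the notation. A \emph{signal} is a column vector
$x\in\CC^d\simeq\ell^2(\ZZ_d)$, and the \emph{evolution operator} $B$ is a
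complex $d\times d$ matrix with spectrum $\sigma(B)$. A row vector $w$ is viewed
as the measurement $x\mapsto wx=\sum_i w(i)x(i)$, and $\delta_i$ is the row with
$\delta_ix=x(i)$. For $\Omega\subseteq\ZZ_d$, the \emph{sampler} $S_\Omega$
keeps the coordinates in $\Omega$ and sets the others to zero. If $m$ divides
$d$, we write $S_m$ for $S_{m\ZZ_d}$. ``Almost every'' refers to Lebesgue
measure on $\CC^d$.

Section \ref{sec:krylov} contains the lemma on which everything rests. Section
\ref{sec:general} applies it to general operators, and Section \ref{sec:conv} to
convolutions. The complete proof of the main theorem consists of Section
\ref{sec:krylov} and the proof of Theorem \ref{thm:main}; it does not use
Section \ref{sec:general}.

\section{Krylov subspaces and geometric progressions}\label{sec:krylov}

In this section $B$ is an arbitrary matrix, acting on rows by $w\mapsto wB$, and
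$F$ is a finite set of rows.

\begin{defn}
The \emph{Krylov subspace} generated by $F$ is
\[
\KK(F)=\spn\{fB^k:\ f\in F,\ k\ge0\}.
\]
We denote by $\chi_F$ the characteristic polynomial of the action of $B$ on this
invariant subspace, and by $\sigma_F$ the set of its roots. When $F=\{f\}$ we
omit the braces.
\end{defn}

Thus $\lambda\in\sigma_F$ means that $wB=\lambda w$ for some nonzero
$w\in\KK(F)$. In particular, $\sigma_F\subseteq\sigma(B)$. The Cayley--Hamilton
theorem states that
\begin{equation}\label{eq:CH}
w\chi_F(B)=0\qquad\text{for all } w\in\KK(F).
\end{equation}
Dividing $z^k$ by $\chi_F(z)$, we see that the rows $fB^k$ with $f\in F$ and
$k<\dim\KK(F)$ already span $\KK(F)$.

\begin{defn}\label{def:test}
Given $x\in\CC^d$ and positive integers $L$ and $n$, we call the vectors
\[
(fB^kx,\ fB^{k+1}x,\ \dots,\ fB^{k+n}x),\qquad f\in F,\quad 0\le k<L,
\]
the \emph{windows}. We let $\Lambda_{L,n}(F)$ be the set of all $\lambda\in\CC$
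such that $(1,\lambda,\dots,\lambda^n)$ is a linear combination of the windows.
\end{defn}

The set $\Lambda_{L,n}(F)$ depends only on the measurements $fB^\ell x$ with
$f\in F$ and $0\le\ell<L+n$.

\begin{lem}\label{lem:main}
Assume that $\dim\KK(F)\le n$ and that the rows $fB^k$, $f\in F$, $0\le k<L$,
span $\KK(F)$, as they do when $L=n$. Then $\Lambda_{L,n}(F)\subseteq\sigma_F$
for every $x$, and equality holds for almost every $x$.
\end{lem}

\begin{proof}
By linearity, the combinations of the windows are exactly the vectors
\begin{equation}\label{eq:comb}
(wx,\ wBx,\ \dots,\ wB^nx),\qquad w\in\KK(F).
\end{equation}
If such a vector equals $(1,\lambda,\dots,\lambda^n)$, then $\deg\chi_F\le n$
and \eqref{eq:CH} give
\[
\chi_F(\lambda)=w\chi_F(B)x=0.
\]
Conversely, for each $\lambda\in\sigma_F$ choose a nonzero $w\in\KK(F)$ with
$wB=\lambda w$. Then \eqref{eq:comb} equals $(wx)(1,\lambda,\dots,\lambda^n)$,
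so $\lambda\in\Lambda_{L,n}(F)$ whenever $wx\ne0$. This excludes only finitely
many hyperplanes.
\end{proof}

\section{Spectral recovery for general matrices}\label{sec:general}

Let $Q_\lambda$, $\lambda\in\sigma(B)$, be the projections onto the generalized
eigenspaces of $B$. Recall that they are polynomials in $B$ which sum to $I$,
and that $Q_\lambda Q_\mu=0$ for $\lambda\neq\mu$. The matrix
$Q_\lambda(B-\lambda I)$ is nilpotent, and it is zero if $B$ is diagonalizable.

\begin{defn}
We write $\sigma_\Omega(B)$ for the set of $\lambda\in\sigma(B)$ with
$S_\Omega Q_\lambda\ne0$, and call these eigenvalues \emph{$\Omega$-observable}.
\end{defn}

For diagonalizable $B$ this agrees with \cite[Definition 3.1]{AK}. No other
eigenvalue can be recovered in general: if $S_\Omega Q_\lambda=0$, then
replacing $B$ by $B+tQ_\lambda$ moves $\lambda$ to $\lambda+t$ and changes none
of the samples $S_\Omega B^\ell x$.

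\begin{lem}\label{lem:obs}
If $F=\{\delta_i:i\in\Omega\}$, then $\sigma_F=\sigma_\Omega(B)$. If $B$ is
diagonalizable, then $\dim\KK(\delta_i)=|\sigma_{\{i\}}(B)|$ for every $i$.
\end{lem}

\begin{proof}
The space $\KK(F)$ is the direct sum of the invariant subspaces
$\KK(F)Q_\lambda$, and $B-\lambda I$ is nilpotent on $\KK(F)Q_\lambda$. This
summand is spanned by the rows $\delta_iQ_\lambda B^k$, $i\in\Omega$, $k\ge0$,
so it is nonzero exactly when $S_\Omega Q_\lambda\ne0$. If $B$ is
diagonalizable, then $\delta_iQ_\lambda B^k=\lambda^k\delta_iQ_\lambda$, so for
$\Omega=\{i\}$ each nonzero summand is a line.
\end{proof}

The next two results contain Theorems 3.6 and 3.7 of \cite{AK}.

\begin{thm}\label{thm:one}
Let $r_i=\dim\KK(\delta_i)$, so that $r_i=|\sigma_{\{i\}}(B)|$ when $B$ is
diagonalizable. For almost every $x$, the samples $(B^\ell x)(i)$,
$0\le\ell<2r_i$, determine $\sigma_{\{i\}}(B)$, and these samples for all
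$i\in\Omega$ determine $\sigma_\Omega(B)$.
\end{thm}

\begin{proof}
By Lemmas \ref{lem:main} and \ref{lem:obs},
$\sigma_{\{i\}}(B)=\Lambda_{r_i,r_i}(\delta_i)$ for almost every $x$. By
definition, $\sigma_\Omega(B)$ is the union of these sets over $i\in\Omega$.
\end{proof}

\begin{thm}\label{thm:many}
Let $\Omega\neq\emptyset$ and $L\ge1$, and assume that
\begin{equation}\label{eq:closed}
\delta_iB^L\in\spn\{\delta_jB^k:\ j\in\Omega,\ 0\le k<L\}
\qquad\text{for all } i\in\Omega.
\end{equation}
Put $n=\min\{|\Omega|L,\,d\}$. For almost every $x$, the samples
$S_\Omega B^\ell x$, $0\le\ell<L+n$, determine $\sigma_\Omega(B)$. In
particular, $(|\Omega|+1)L$ time levels suffice.
\end{thm}

\begin{proof}
Let $F=\{\delta_i:i\in\Omega\}$. The span in \eqref{eq:closed} contains $F$ and
is invariant under $B$, so it equals $\KK(F)$. Its dimension is at most $n$. By
Lemmas \ref{lem:main} and \ref{lem:obs}, $\sigma_\Omega(B)=\Lambda_{L,n}(F)$ for
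almost every $x$.
\end{proof}

\begin{rem}
In \cite{AK} one has $B=UDU^{-1}$, and the hypothesis is written in terms of the
vectors $(D^*)^ku_i$, where $u_i=U^*\delta_i^*$. The conjugate-linear bijection
$u\mapsto u^*U^{-1}$ sends $(D^*)^ku_i$ to $\delta_iB^k$, so that hypothesis is
equivalent to \eqref{eq:closed}.
\end{rem}

\section{Recovery of a convolution operator from uniform samples}
\label{sec:conv}

We now let $d=mJ$, with no restriction on the parity of $m$ or $J$. The operator
is $Bx=a*x$ for an unknown filter $a\in\CC^d$, and the data are
\begin{equation}\label{eq:data}
y_\ell=S_mB^\ell x,\qquad \ell=0,\dots,2m-1.
\end{equation}
For each $\zeta\in\CC$ with $\zeta^J=1$, we combine the sensors into the row
\[
f_\zeta=\sum_{j=0}^{J-1}\zeta^j\delta_{mj}.
\]
Since $f_\zeta B^\ell x=f_\zeta y_\ell$, the set $\Lambda_{m,m}(f_\zeta)$ is
determined by \eqref{eq:data}. We can now prove \cite[Theorem 4.1]{AK}.

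\begin{thm}\label{thm:main}
Let $B$ be any convolution operator on $\ell^2(\ZZ_d)$. For almost every
$x\in\CC^d$,
\begin{equation}\label{eq:formula}
\sigma(B)=\bigcup_{\zeta^J=1}\Lambda_{m,m}(f_\zeta).
\end{equation}
Hence the $2m$ dynamical samples \eqref{eq:data} determine the spectrum of $B$.
\end{thm}

\begin{proof}
The row $f_\zeta$ satisfies $w(i+m)=\zeta w(i)$ for all $i\in\ZZ_d$. This
relation is preserved by $B$, because $(wB)(i)=\sum_t a(t)w(i+t)$. A row that
satisfies it is determined by $m$ consecutive entries, so
$\dim\KK(f_\zeta)\le m$. By Lemma \ref{lem:main}, for almost every $x$ the
right-hand side of \eqref{eq:formula} is the set of roots of
$p=\prod_\zeta\chi_{f_\zeta}$, and these roots are eigenvalues of $B$.

Conversely, \eqref{eq:CH} gives $f_\zeta p(B)=0$ for every $\zeta$. Since
$\sum_\zeta f_\zeta=J\delta_0$, the circulant matrix $p(B)$ has a zero row.
Therefore $p(B)=0$, and every eigenvalue of $B$ is a root of $p$.
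\end{proof}

\subsection{Algorithm}
The windows of $f_\zeta$ are the rows of an $m\times(m+1)$ matrix $H_\zeta$. A
vector lies in the row space of a matrix exactly when it annihilates the kernel.
Thus $\lambda\in\Lambda_{m,m}(f_\zeta)$ if and only if
$\sum_{\ell=0}^m c_\ell\lambda^\ell=0$ for all $c\in\ker H_\zeta$, and
\eqref{eq:formula} can be evaluated as follows.

\medskip
\emph{Step I}. For each $\zeta$, compute a basis of the kernel of
\[
H_\zeta=(f_\zeta y_{k+\ell})_{0\le k<m,\ 0\le\ell\le m}.
\]
Read the basis vectors as polynomials, and find their common roots.

\emph{Step II}. Output the union of these $J$ sets of roots.

\medskip
The sets in Theorems \ref{thm:one} and \ref{thm:many} are computed in the same
way. We finish with two supplements, for which we do use the Fourier basis. We
write $\hat x(k)=\sum_t x(t)e^{-2\pi\mathrm ikt/d}$.

\begin{rem}\label{rem:uniform}
One null set serves all filters at once. For $\eta^d=1$, let $g_\eta$ be the row
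with entries $g_\eta(t)=\eta^t$. Then $g_\eta B=\lambda_\eta g_\eta$, and for
$\eta=e^{-2\pi\mathrm ik/d}$ we have $\lambda_\eta=\hat a(k)$ and
$g_\eta x=\hat x(k)$. Since $mf_\zeta=\sum_{\eta^m=\zeta}g_\eta$, every
polynomial $q$ satisfies
$mf_\zeta q(B)=\sum_{\eta^m=\zeta}q(\lambda_\eta)g_\eta$. As $q$ can take
arbitrary values on $\sigma(B)$, the space $\KK(f_\zeta)$ is spanned by the
eigenvectors
\begin{equation}\label{eq:eig}
\sum_{\eta^m=\zeta,\ \lambda_\eta=\lambda}g_\eta,
\qquad \lambda\in\{\lambda_\eta:\eta^m=\zeta\}.
\end{equation}
Choosing these in the proof of Lemma \ref{lem:main}, we find that
\eqref{eq:formula} holds for every $a$, provided that no nonempty subfamily of
$\hat x(0),\dots,\hat x(d-1)$ has sum zero.
\end{rem}

For a low-pass filter, the spectrum gives the operator, and the operator gives
the signal. As in the case of a known filter \cite{ADK}, the second step
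requires a few additional values of $x$.

\begin{cor}
Let $d$ be odd, and assume that $\hat a$ is real, even, and strictly decreasing
on $\{0,\dots,\frac{d-1}2\}$. For almost every $x$, the samples \eqref{eq:data}
determine $B$. Together with the values $x(i)$, $1\le i\le\frac{m-1}2$, they
also determine $x$.
\end{cor}

\begin{proof}
Listing $\sigma(B)$ in decreasing order gives
$\hat a(0),\dots,\hat a(\frac{d-1}2)$, and hence $B$.

With $B$ known, the data are linear in $x$, so it remains to show that a signal
$v$ with zero data is zero. We have $f_\zeta B^kv=0$ for $k<m$, so $wv=0$ for
all $w\in\KK(f_\zeta)$, and in particular for the rows \eqref{eq:eig}. Now
$\lambda_\eta=\lambda_{\eta'}$ exactly when $\eta'=\eta^{\pm1}$. Since $d$ is
odd, $\eta^m=\eta^{-m}$ exactly when $\eta^m=1$. It follows that $g_\eta v=0$
if $\eta^m\ne1$, and $g_\eta v=-g_{1/\eta}v$ if $\eta^m=1$. By Fourier
inversion, $v$ is $m$-periodic and odd. It also vanishes at
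$1,\dots,\frac{m-1}2$, so $v=0$.
\end{proof}

\begin{rem}
The additional values cannot be omitted. The odd $m$-periodic signals form a
space of dimension $\frac{m-1}2$. This space is invariant under such a $B$, and
$S_m$ vanishes on it.
\end{rem}

\end{document}
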